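# Exact Search in Hamming Space with Few Hash Tables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-index hashing finds every $r$-neighbor of a $q$-bit query among $n$ codes using $m$ hash tables, one for each of $m$ disjoint substrings. We ask whether $m$ tables could be put to better use. We prove that, for uniformly distributed codes and any $m=n^{o(1)}$, exact search costs at least $n^{1-(1-r/R)_+^2-o(1)}$, where $R=\min\{\sqrt{mq\ln n/2},\,q/2\}$. This holds for arbitrary hash functions and probing rules. For long codes the exponent is attained whenever $m$ is much smaller or much larger than $q/\log n$, and in the first case disjoint substrings attain it. Thus $m$ tables extend the search radius of one table by a factor $\sqrt m$, and no more. When $r$ is a constant fraction of $q$, exact sub-linear search needs $\Omega(q/\log n)$ tables, although one table suffices if rare misses are allowed. We also find the optimal miss probability with few tables.

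## 1 Introduction

Hash tables are a standard way to search large collections of binary codes. In the multi-index hashing of Norouzi, Punjani and Fleet [12], each of $n$ codes of $q$ bits is stored in $m\approx q/\log_2 n$ tables, keyed by disjoint substrings. A code within distance $r$ of the query is within $r/m$ of it on some substring, so small searches in the $m$ tables miss nothing. For uniform codes the cost is about $n^{H_2(r/q)}$, where $H_2$ is the binary entropy.

It is not obvious that so many tables are needed, or that they are being used well. The keys could overlap, or be nonlinear functions of the whole code. The tables could be designed jointly, so that each covers the pairs that the others find hard. Known trade-offs between storage and time do not settle the matter. They measure storage up to a factor $n^{o(1)}$, and so do not distinguish one table from $q$ tables.

This paper determines what $m$ tables can do. Define their *reach* to be

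$$R=\min\Big\{\sqrt{\tfrac12\,mq\ln n},\ \tfrac q2\Big\}. \tag{1}$$

We show that exact search to radius $r\le R$ costs at least $n^{\rho-o(1)}$, where

$$\rho=1-(1-r/R)^2 . \tag{2}$$

For $q\gg\log n$, this exponent is achieved when $m\ll q/\log n$ and when $m\gg q/\log n$. With few tables, an optimal method is multi-index hashing in which each substring is quantized before it is used as a key.

### 1.1 Background: Problem and Related Work

We write codes as vectors in $\{-1,1\}^q$, so that $\langle x,y\rangle=q-2d(x,y)$ for the Hamming distance $d$. An *index* consists of a finite set of buckets and two rules. A code $x$ is stored in a set $I(x)$ of buckets, and a query $y$ looks up a set $Q(y)$. The rules are arbitrary, but do not depend on the database. The pair $(x,y)$ is *found* if $I(x)\cap Q(y)\ne\emptyset$. The index is *exact to radius $r$* if it finds every pair with $d(x,y)\le r$.

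Let $\alpha_u$ and $\beta_u$ be the probabilities that bucket $u$ lies in $I(X)$ and in $Q(X)$, for a uniform code $X$. The index *uses $m$ tables* if $\sum_u\alpha_u\le m$, that is, if it stores at most $m$ copies of a code on average. As in [12], its cost is the expected number of lookups plus candidate tests, here for $n$ uniform codes and an independent uniform query:

$$\mathrm{cost}=\sum_u\beta_u\,(1+n\alpha_u). \tag{3}$$

This is essentially the list-of-points model of Andoni, Laarhoven, Razenshteyn and Waingarten [3]. It includes multi-index hashing, the overlapping substrings of Greene, Parnas and Yao [9], and data-independent multi-probe hashing and filtering.

The closest earlier result concerns one table. Rivest [17] showed by isoperimetry that ball-shaped buckets, as proposed by Elias, are the best choice. Ahlswede, Yang and Zhang [1] studied the related problem of testing similarity from one compressed description. With $n$ buckets per table, one can apply isoperimetry to the tuple of all $m$ keys. This detects the threshold $\sqrt{mq\ln n/2}$, but below it gives only the exponent $1-m(1-r/R)^2$, which is vacuous at most radii.

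A second line of work allows misses. For a query at distance $\delta q$, the optimal exponent with near-linear storage is $4\delta(1-\delta)$ [3], [6], following [15], [16]. This lower bound does not improve as tables are removed, and it tends to zero when $r=o(q)$. Pagh [14], Ahle [2] and Wei [19] showed how to eliminate misses, the last two at an overhead of $n^{o(1)}$. Our results show that some overhead is necessary, and measure it.

The lower bounds are the main contribution. They combine hypercontractivity, used as in [3], [16], with random binning [18] and a variant of Marton's coupling [11]. Related transport inequalities on the cube appear in [7]. The matching constructions use known parts: codes as hash functions [8], [17], product codebooks [4], [5], and the substring argument of [12].

Section 2 gives the constructions, and Section 3 the lower bound. Section 4 derives run-time and storage complexity. Section 5 treats misses, and Section 6 implementation.

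## 2 Multi-Index Hashing with Quantized Substrings

When tables are scarce, substrings are much longer than $\log_2 n$ bits, and most of their buckets would be empty. We therefore replace each substring by a nearby member of a codebook.

Entropy is measured in nats. A bit of mean $b$ has entropy $\ln2-\phi(b)$, where

$$\phi(b)=\tfrac{1+b}2\ln(1+b)+\tfrac{1-b}2\ln(1-b)=\sum_{k\ge1}\frac{b^{2k}}{2k(2k-1)}. \tag{4}$$

Asymptotic statements assume that $n\to\infty$, that $q/\ln n\to\infty$, and that $q$ and $m\ge1$ are $n^{o(1)}$. We put $\kappa=m\ln n/q$.

### 2.1 Substring Codebooks

*Proposition 1:* Let $t$ divide $s$, and let $0\le b\le1$. There is a codebook $\mathcal C\subseteq\{-1,1\}^s$ of size at most $(s+1)^{2t}e^{s\phi(b)}$ in which every $x\in\{-1,1\}^s$ has a center $c(x)$ with $\langle x,c(x)\rangle\ge bs-2t$. It is a product of $t$ codebooks of length $s/t$.

To prove this, let $k=s/t$, and let $p$ be the probability that a uniform $k$-bit center has inner product at least $bk-2$ with a fixed $k$-bit string. If $bk\le2$, then $p\ge1/2$. Otherwise the inner product can take some value $a\in[bk-2,bk]$, and the standard bound on a binomial coefficient gives $p\ge e^{-k\phi(a/k)}/(k+1)$. In both cases $p\ge e^{-k\phi(b)}/(k+1)$.

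Draw $\lceil k/p\rceil\le(k+1)^2e^{k\phi(b)}$ independent centers. The expected number of uncovered strings is at most $(2/e)^k<1$, so some draw covers them all. Its $t$-fold product is the required codebook.

### 2.2 Disjoint Substrings

Take $m$ disjoint substrings $x^{(1)},\dots,x^{(m)}$ of length $s$, ignoring any leftover bits. Fix a threshold $b'\in[0,b]$.

> **Algorithm 1: Search with quantized substrings.**
> Store each code $x$ in bucket $c(x^{(j)})$ of table $j$, for $j=1,\dots,m$.
> Given $y$, look up in each table $j$ all centers $c$ with $\langle y^{(j)},c\rangle\ge b's$.
> Test the candidates using their full codes.

*Proposition 2:* If $s\phi(b)\le\ln n$, then Algorithm 1 has

$$\mathrm{cost}\le2m(s+1)^{2t}\,n\,e^{-s\phi(b')} ,$$

and it is exact to radius $\frac m2\big((b-b')s-2t\big)$.

By the Chernoff bound, each bucket has $\beta_u\le e^{-s\phi(b')}$. Within one table, $\sum_u(1+n\alpha_u)=|\mathcal C|+n\le2(s+1)^{2t}n$. This gives the cost. For exactness, if $d(x,y)\le r$, then some substring has $d(x^{(j)},y^{(j)})\le r/m$. For that substring, $\langle y^{(j)},c(x^{(j)})\rangle\ge bs-2t-2r/m$, which is at least $b's$ for the stated radius.

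We mostly use the following parameters, for $\kappa\to0$ and a fixed $\theta\in(0,1)$:

$$t=\Big\lceil\sqrt{\ln n/\ln q}\,\Big\rceil,\qquad s=t\Big\lfloor \frac q{mt}\Big\rfloor,\qquad s\phi(b)=\ln n,\qquad b'=\theta b. \tag{5}$$

Then $s\sim q/m$, $b\to0$, and $(s+1)^{2t}=n^{o(1)}$. By (4), $bs\sim\sqrt{2s\ln n}\gg t$ and $s\phi(b')\sim\theta^2\ln n$. Proposition 2 therefore gives

$$\mathrm{cost}\le n^{1-\theta^2+o(1)},\qquad \text{radius}\ \ (1-\theta-o(1))\sqrt{\tfrac12mq\ln n}. \tag{6}$$

### 2.3 Overlapping Tables

When tables are plentiful, each can quantize the entire code.

*Proposition 3:* Fix $\delta,\theta>0$ with $\gamma=1-2\delta-\theta>0$. For large $n$, some index with $\lceil5q/(\gamma^2\ln n)\rceil$ tables is exact to radius $\delta q$ and has cost at most $n^{1-\theta^2+o(1)}$.

Let each table be the one-table index given by (5) with $m=1$, applied after its own random permutation and random sign changes of the coordinates. The cost bound follows from (6).

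Fix $x,y$ at distance $d\le\delta q$, and consider one table. After the transformation, the positions where they differ form a uniform $d$-subset $S$, independent of the transformed $x$. Condition on the transformed $x$, and let $c$ be its center. Put $z_i=x_ic_i$ for $i\le s$, and $z_i=0$ otherwise. The query's inner product with $c$ is $\sum_iz_i-2\sum_{i\in S}z_i$, whose mean is at least $(1-2\delta)(bs-2t)$.

A miss thus requires $\sum_{i\in S}z_i$ to exceed its mean by $w=\gamma bs/2-t$. By Hoeffding's inequality for sampling without replacement [10], this has probability at most $e^{-w^2/q}=n^{-\gamma^2/2+o(1)}\le n^{-\gamma^2/3}$. All the tables miss the pair with probability at most $e^{-5q/3}$. There are at most $4^q$ pairs, and $\ln4<5/3$, so with high probability no pair is missed.

## 3 A Lower Bound for Every Index

The idea is to show that an exact index must also tolerate random noise of weight far greater than $r$. We summarize the buckets of a code by short fingerprints, and then flip a few well-chosen bits. The flips are arranged so that, jointly with the fingerprints, the result has exactly the distribution produced by heavy noise. A cheap index rarely finds a pair under heavy noise, so it rarely finds the pair we construct.

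Throughout this section, fix $0<\theta<1$, $0<\epsilon<1-\theta^2$ and $m\ge1$. We consider an index with $m$ tables such that

$$\mathrm{cost}\le C:=n^{1-\theta^2-\epsilon},\qquad \eta:=m\,n^{-\epsilon^2/4}\le\tfrac18 . \tag{7}$$

Let $X$ be uniform. Let $\tilde X$ be obtained from $X$ by flipping each bit independently with probability $(1-\theta)/2$.

### 3.1 Random Noise

The first step is the argument of [3], [16], in the form we need.

*Proposition 4:* The pair $(X,\tilde X)$ is found with probability at most $\eta$.

We use two-function hypercontractivity [13]: if $a,v\in(0,1]$ and $(1/a-1)(1/v-1)\ge\theta^2$, then

$$\Pr[X\in A,\ \tilde X\in B]\le\Pr[X\in A]^a\Pr[X\in B]^v$$

for all sets $A,B$. Choose

$$v=\epsilon/2,\qquad D=1-v(1-\theta^2),\qquad z=1-\theta^2/D,\qquad a=1-v+vz=(1-v)/D .$$

Then $(1/a-1)(1/v-1)=\theta^2$. Since $\theta^2\le D\le1$, we have $0\le z\le1$. We also have $\theta^2/D-\theta^2\le1-D\le v$, so $z\ge1-\theta^2-v$.

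Now $\alpha_u^z\le n^{-z}(1+n\alpha_u)$. A union bound and Hölder's inequality show that the probability in question is at most

$$\sum_u\alpha_u^{1-v}(\beta_u\alpha_u^z)^v\le m^{1-v}\,(Cn^{-z})^v\le m\,n^{-\epsilon^2/4}.$$

### 3.2 Fingerprints

A bucket's name may be long. However, a query looks up only about $C$ buckets, so about $\ln C$ nats suffice to tell a given bucket from all of them.

*Proposition 5:* There is a function $V$ of $X$, with

$$H(V)\le(1-\theta^2)\,m\ln n,$$

that has the following property. If $Y$ is any random code such that $(V,Y)$ has the same distribution as $(V,\tilde X)$, then $(X,Y)$ is found with probability at most $4\eta$.

Let $M=\lceil mC/\eta^3\rceil$, and give each bucket an independent uniform fingerprint $f(u)\in\{1,\dots,M\}$. If $f(I(X))$ meets $f(Q(\tilde X))$, then one of four events occurs:

1. The pair $(X,\tilde X)$ is found.
2. $|I(X)|>m/\eta$.
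3. $|Q(\tilde X)|>C/\eta$.
4. None of these occurs, and one of at most $mC/\eta^2$ pairs of distinct buckets shares a fingerprint.

Each has probability at most $\eta$, by Proposition 4, Markov's inequality (twice), and a union bound. Fix an $f$ for which the two sets meet with probability at most $4\eta$, and let $V=f(I(X))$.

If $(X,Y)$ is found, then $V$ meets $f(Q(Y))$. This last event depends only on $(V,Y)$, so it too has probability at most $4\eta$.

To bound the entropy, give each $k$-subset of $\{1,\dots,M\}$ the weight $2^{-k-1}M^{-k}$. The weights sum to at most one, and $\mathbb E|V|\le m$. Hence $H(V)\le m\ln(2M)+\ln2\le m\ln(4M)$. Finally, (7) gives $n^{\epsilon^2/4}\ge8$, so

$$4M\le8mC/\eta^3\le8Cn^{3\epsilon^2/4}\le Cn^{\epsilon}=n^{1-\theta^2}.$$

### 3.3 Imitating Noise

We next construct such a $Y$, one bit at a time. For $1\le i\le q$, let

$$W_i=(V,\tilde X_{<i},X_{>i}),\qquad b_i(w)=\mathbb E[X_i\mid W_i=w].$$

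For each $b\in[-1,1]$, let $K_b$ be any channel on one bit that turns an input of mean $b$ into an output of mean $\theta b$.

> **Algorithm 2: Imitating noise.**
> For $i=1$ to $q$:
> set $B_i=b_i(V,Y_{<i},X_{>i})$, and obtain $Y_i$ by passing $X_i$ through $K_{B_i}$.

Define $\psi(b)=\phi(b)-\phi(\theta b)$. By (4), $\psi$ is even, convex, and increasing on $[0,1]$, and

$$\psi(b)\ge\tfrac12(1-\theta^2)b^2. \tag{8}$$

*Proposition 6:* In Algorithm 2, $(V,Y)$ has the distribution of $(V,\tilde X)$. Moreover, $\mathbb E[X_i\mid B_i]=B_i$ for each $i$, and

$$\sum_{i=1}^q\mathbb E\,\psi(B_i)\le H(V). \tag{9}$$

We show by induction that $(V,Y_{\le i},X_{>i})$ is distributed as $(V,\tilde X_{\le i},X_{>i})$. This is trivial for $i=0$. Suppose it holds for $i-1$. Then, given $(V,Y_{<i},X_{>i})=w$, the bit $X_i$ has mean $b_i(w)$, and so $Y_i$ has mean $\theta b_i(w)$. Given $W_i=w$, the bit $\tilde X_i$ also has mean $\theta b_i(w)$. A bit's mean determines its distribution, which completes the induction. The same argument shows that $\mathbb E[X_i\mid B_i]=B_i$, and that $B_i$ is distributed as $b_i(W_i)$.

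For (9), put $Z^i=(\tilde X_{\le i},X_{>i})$. By the chain rule,

$$H(Z^i\mid V)-H(Z^{i-1}\mid V)=H(\tilde X_i\mid W_i)-H(X_i\mid W_i)=\mathbb E\,\psi(B_i).$$

The sum over $i$ telescopes to $H(\tilde X\mid V)-H(X\mid V)$. This is at most $H(V)$, because $H(\tilde X\mid V)\le q\ln2$ and $H(X\mid V)=q\ln2-H(V)$.

### 3.4 The Largest Search Radius

*Proposition 7:* If an index satisfying (7) is exact to radius $r$, then

$$(1-4\eta)\,r\le(1-\theta)R. \tag{10}$$

More precisely, the number $b=2(1-4\eta)r/((1-\theta)q)$ satisfies

$$b\le1\qquad\text{and}\qquad\phi(b)-\phi(\theta b)\le(1-\theta^2)\kappa. \tag{11}$$

To prove this, take $V$ from Proposition 5, and run Algorithm 2 with channels that flip as rarely as possible. For a mean $\mu\neq0$, the channel $K_\mu$ flips an input equal to the sign of $\mu$ with probability $(1-\theta)|\mu|/(1+|\mu|)$, and never flips the other input. The channel $K_0$ never flips. On an input of mean $\mu$, a flip then occurs with probability $(1-\theta)|\mu|/2$, and the output has mean $\theta\mu$, as required. With $\bar b=\frac1q\sum_i\mathbb E|B_i|\le 1$, we obtain

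$$\mathbb E\,d(X,Y)=\tfrac12(1-\theta)\,q\,\bar b .$$

By Propositions 5 and 6, the pair $(X,Y)$ is missed with probability at least $1-4\eta$. Exactness implies that every missed pair has $d(X,Y)>r$. Hence $\mathbb E\,d(X,Y)\ge(1-4\eta)r$, which says that $b\le\bar b$.

Jensen's inequality and (9) now give

$$\psi(b)\le\psi(\bar b)\le H(V)/q\le(1-\theta^2)\kappa,$$

which proves (11). By (8), $b\le\min\{1,\sqrt{2\kappa}\}=2R/q$, and this is (10).

## 4 Performance Analysis

### 4.1 Run-Time Complexity

Let $C^*$ be the least cost of an index that uses $m$ tables and is exact to radius $r$, and write $a_+=\max\{a,0\}$. The following is our main result.

*Proposition 8:* Suppose that $r/R\to\tau>0$. Then

$$C^*\ge n^{1-(1-\tau)_+^2-o(1)} .$$

If $m\ln n/q\to0$ or $m\ln n/q\to\infty$, then $C^*=n^{1-(1-\tau)_+^2+o(1)}$.

For the lower bound, fix $\theta$ with $(1-\tau)_+<\theta<1$, and a small $\epsilon>0$. Since $m=n^{o(1)}$, we have $\eta\to0$, so (10) fails for large $n$. Therefore $C^*>n^{1-\theta^2-\epsilon}$. Now let $\theta$ decrease to $(1-\tau)_+$ and $\epsilon$ decrease to zero.

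For the upper bound, a linear scan suffices when $\tau\ge1$. Otherwise fix $0<\theta<1-\tau$. If $\kappa\to0$, then (6) gives cost $n^{1-\theta^2+o(1)}$ at a radius exceeding $r$. If $\kappa\to\infty$, then $R=q/2$, and Proposition 3 gives the same cost using any $\delta$ strictly between $\tau/2$ and $(1-\theta)/2$. Letting $\theta$ increase to $1-\tau$ completes the proof.

Thus, when tables are few, no overlap or coordination among them improves on the exponent of disjoint substrings.

The lower bound also holds for a random index that is always exact, with table count and cost bounded only in expectation. For $0<\zeta<1$, Markov's inequality gives an outcome whose table count is within a factor $1+\zeta$ of its mean, and whose cost is within a factor $2/\zeta$. It suffices to take $\zeta=1/\ln n$.

### 4.2 Storage Complexity

Fix $\rho\in(0,1)$, and let $m^*$ be the fewest tables that permit exact search at cost $n^\rho$. If $\sqrt{q\ln n}\ll r\ll q$, then inverting Proposition 8 gives

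$$m^*\sim\frac{2}{(1-\sqrt{1-\rho}\,)^2}\cdot\frac{r^2}{q\ln n}. \tag{12}$$

In this range, doubling the radius requires four times as many tables.

Suppose instead that $r=\delta q$, for a fixed $\delta\in(0,\frac12)$. If $\rho>4\delta(1-\delta)$, then Propositions 3 and 7 give

$$\frac{2\delta^2-o(1)}{(1-\sqrt{1-\rho}\,)^2}\cdot\frac q{\ln n}\ \le\ m^*\ \le\ O\Big(\frac q{\ln n}\Big). \tag{13}$$

If $\rho<4\delta(1-\delta)$, then no $m=n^{o(1)}$ suffices. So the number of tables used in [12] is optimal up to a factor depending only on $\delta$, among all exact indices of cost $n^{1-\Omega(1)}$.

### 4.3 The Case $m=q/\log_2n$

The choice made in [12] has $\kappa=\ln2$, which lies between the two regimes of Proposition 8. Here we do not know the optimal exponent, but we can bound it from both sides.

For an upper bound, fix $b\in(2\delta,1)$. Apply Proposition 2 with $t$ as in (5), with $s=t\lfloor\ln n/(t\phi(b))\rfloor$, and with $\lfloor q/s\rfloor$ tables. This uses fewer than $q/\log_2n$ tables, and its exponent is

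$$1-\phi(b-2\delta)/\phi(b).$$

As $b\to1$, this tends to the exponent $H_2(\delta)$ of [12]. For small $\delta$, a smaller $b$ reduces both storage and cost.

For a lower bound, any $\theta$ that violates (11) with $\eta=0$ shows that the exponent is at least $1-\theta^2$. At $\theta=1-2\delta$, condition (11) reads $H_2(\delta)\le4\delta(1-\delta)$. This is false for every $\delta\in(0,\frac12)$, since (4) gives $\phi(\theta)<\theta^2\ln2$. By continuity, (11) also fails for slightly smaller $\theta$. With this many tables, exact search therefore has a strictly larger exponent than search with misses.

| $\delta$ | Misses allowed | Exact: lower bound (11) | Exact: Algorithm 1, $b=0.9$ | Exact: [12] |
|---|---|---|---|---|
| 0.01 | 0.040 | 0.043 | 0.058 | 0.081 |
| 0.05 | 0.190 | 0.202 | 0.256 | 0.286 |
| 0.10 | 0.360 | 0.376 | 0.453 | 0.469 |

*Table 1: Asymptotic cost exponents with at most $q/\log_2n$ tables, evaluated from the formulas above. Algorithm 1 uses about 71% of these tables.*

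## 5 Search with Misses

The same argument measures how quickly misses can disappear as tables are added. Fix $\delta\in(0,\frac12)$ and $\lambda=1-2\delta$. Form a query by flipping each bit of a uniform code independently with probability $\delta$, and let $P_{\rm miss}$ be the probability that this pair is not found. For fixed $\rho\in(1-\lambda^2,1)$, define

$$\mathcal E=\frac{(\lambda-\sqrt{1-\rho}\,)^2}{1-\lambda^2}.$$

*Proposition 9:* Every index with $m$ tables and cost at most $n^\rho$ has

$$P_{\rm miss}\ge n^{-m(\mathcal E+o(1))}.$$

If $m$ is an integer and $m\ln n/q\to0$, then Algorithm 1 attains this bound.

We begin with Algorithm 1. Use (5) with $\sqrt{1-\rho}<\theta<\lambda$, so that the cost is at most $n^\rho$ for large $n$. Given the stored code $x$, the quantity $\langle y^{(j)},c(x^{(j)})\rangle$ is a sum of $s$ independent signs, each of variance $1-\lambda^2$. Its mean is at least $\lambda(bs-2t)$. Table $j$ misses only if the sum falls below its mean by $w=(\lambda-\theta-o(1))bs$, which is $o(s)$. Bernstein's inequality bounds this probability by

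$$\exp\Big(-\frac{w^2}{2(1-\lambda^2)s+4w/3}\Big)=n^{-(\lambda-\theta)^2/(1-\lambda^2)+o(1)}.$$

Given $x$, the tables miss independently. Letting $\theta$ decrease to $\sqrt{1-\rho}$ proves the second claim.

For the lower bound, fix $0<\theta<\sqrt{1-\rho}$ and put $\epsilon=1-\theta^2-\rho$, so that (7) holds with $\eta\to0$. We run Algorithm 2 again, now with channels that stay close to the true noise in relative entropy.

Write $\lambda=\tanh A$. For $h\ge0$, let $T_h$ be the channel with $T_h(y\mid\xi)\propto e^{(A\xi-h)y}$. Then $T_0$ is the true noise. Let the input $\xi$ have mean $b\ge0$; negative means are handled by symmetry. The output has conditional mean $\mu_\xi=\tanh(A\xi-h)$ and overall mean $F(h)=\mathbb E\mu_\xi$. As $F$ decreases continuously from $\lambda b$ towards $-1$, there is an $h^*$ with $F(h^*)=\theta b$. We take $K_b=T_{h^*}$.

To bound its relative entropy, note that

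$$0\le\frac{\mu_1-\mu_{-1}}2=\frac{\sinh2A}{\cosh2A+\cosh2h}\le\lambda .$$

For $0\le h\le h^*$ we also have $0\le F(h)\le\lambda b$. Consequently,

$$-F'(h)=1-\mathbb E\mu_\xi^2=1-F(h)^2-(1-b^2)\Big(\frac{\mu_1-\mu_{-1}}2\Big)^2\ge1-\lambda^2 ,$$

and so $h\le(\lambda b-F(h))/(1-\lambda^2)$ on this interval.

Let $\Delta(h)$ be the relative entropy of $T_h(\cdot\mid\xi)$ with respect to $T_0(\cdot\mid\xi)$, averaged over $\xi$. Differentiation gives $\Delta'(h)=-hF'(h)$. Therefore

$$\Delta(h^*)\le\int_0^{h^*}\frac{\lambda b-F(h)}{1-\lambda^2}\,\big(-F'(h)\big)\,dh=\frac{(\lambda-\theta)^2b^2}{2(1-\lambda^2)} .$$

Now let $P$ be the law of $(X,Y)$ from Algorithm 2, with $V$ from Proposition 5. Let $P_0$ be the law of the code and query under the true noise. Since $V$ is a function of $X$, and $\mathbb E[X_i\mid B_i]=B_i$, the chain rule gives

$$\mathrm{KL}(P\,\|\,P_0)\le\frac{(\lambda-\theta)^2}{2(1-\lambda^2)}\sum_i\mathbb EB_i^2\le\frac{(\lambda-\theta)^2}{1-\lambda^2}\,m\ln n .$$

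The last step uses (8), (9) and the bound on $H(V)$.

A miss has probability at least $1-4\eta$ under $P$, and probability $P_{\rm miss}$ under $P_0$. By data processing,

$$\mathrm{KL}(P\,\|\,P_0)\ge(1-4\eta)\ln(1/P_{\rm miss})-\ln2 .$$

Combining the two bounds, and letting $\theta$ increase to $\sqrt{1-\rho}$, proves Proposition 9.

In particular, one table achieves any exponent above $4\delta(1-\delta)$ with a polynomially small miss probability. By (13), removing the remaining misses takes $\Theta(q/\log n)$ tables.

## 6 Implementation Details

The lower bounds charge nothing for computing $I$ or $Q$. The constructions do not rely on this: their running time is within a factor $n^{o(1)}$ of their cost.

*Codebooks:* Each factor codebook has at most $(s+1)^2n^{1/t}=n^{o(1)}$ centers. The center of a substring is found by scanning the $t$ factors. Non-empty buckets are kept in a dictionary.

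*Lookups:* For each of the $t$ pieces of a query substring, sort the centers by inner product with that piece. Enumerate tuples depth-first, extending a partial tuple only if its best completion reaches the threshold $b's$. Every extension leads to a required bucket, so each lookup takes $O(t)$ steps. Similar enumerations are used in [4], [5].

*Fixed Queries:* Applying one random sign mask to all codes and queries makes the expected cost (3) valid for every query chosen independently of the mask and the database.

## 7 Conclusion

This paper determines the cost exponent of exact Hamming search on long uniform codes, when the number of hash tables is much smaller or much larger than $q/\log n$. With few tables the search radius grows as $\sqrt m$, and quantized disjoint substrings are optimal both for exact search and for the miss probability. At a constant relative radius, the $q/\log n$ tables of multi-index hashing are necessary up to a constant factor.

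Two questions remain open. The first is the optimal exponent when $m$ is proportional to $q/\log n$, where Table 1 leaves a gap. The second is whether similar bounds hold for structures that adapt to the stored codes. Our proofs cover hash functions learned from a separate training set, but not those fitted to the database itself.
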